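# On the best Lipschitz constants for weak sharp solutions of parametric vector optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Bednarczuk proved that, under the domination property and uniform $S_\alpha$-weak sharpness with condition number $\kappa$, solution sets move at most $1+2\kappa+2\kappa^2$ times as fast as feasible sets. We find the best factor, up to a constant in one case, for $n$ variables and $m$ Pareto criteria measured in the maximum norm. Her factor is exact for $n\ge3$, $m\ge2$, even for linear problems. For $n=1$ the best factor is $1$. For $n=m=2$ it is $1+2\kappa$, with no convexity or smoothness assumed. For $n=2$, $m\ge3$ a nonsmooth example shows that its order is again $\kappa^2$.

**Keywords:** vector optimization, weak sharp solutions, Lipschitz stability, best constants.

## 1. Introduction

Consider the parametric problems
$$\mathcal K-\min f(x)\quad\text{subject to } x\in A(u),\qquad u\in\Omega .$$
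Here $f:X\to Y$ acts between normed spaces, the sets $A(u)\subset X$ are nonempty, and $\Omega$ is a convex subset of a normed space. The cone $\mathcal K\subset Y$ is closed, convex and pointed, and $\le$ is the order it defines. We write $E(u)$ for the set of efficient points, $S(u)$ for the solution set, and $S_\eta(u)=A(u)\cap f^{-1}(\eta)$. With $d_H$ the Hausdorff distance, we assume the following for all $u,u'\in\Omega$.

- **(H1)** $f$ is Lipschitz with constant $L_f$, and $d_H(A(u),A(u'))\le L_c\|u-u'\|$.
- **(H2)** For each $x\in A(u)$ there is $\eta\in E(u)$ with $\eta\le f(x)$.
- **(H3)** $\tau\, d(x,S_\eta(u))\le d(f(x)-\eta,-\mathcal K)$ for all $x\in A(u)$ and $\eta\in E(u)$, where $\tau>0$ is fixed.

Condition (H2) is the domination property, and (H3) is uniform $S_\eta(u)$-weak sharpness. Put $\kappa=L_f/\tau$, which we take to be at least $1$, and $M=1+2\kappa+2\kappa^2$. Theorems 1–3 of Bednarczuk (2007) give
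$$d_H(S(u),S(u'))\le ML_c\|u-u'\|,\qquad d_H(E(u),E(u'))\le(1+2\kappa)L_fL_c\|u-u'\|. \tag{1}$$
She states these as inclusions with open balls, which does not affect the best constants.

For weak sharp minima in scalar and in linear multicriteria problems see Burke and Deng (2002) and Deng and Yang (2004). Later work gives sufficient conditions for Hölder stability (Hu and Xue, 2016), Lipschitz moduli associated with a given linear multiobjective problem (Cánovas et al., 2020), and second-order sensitivity of solution mappings (Bao and Cao, 2026). We know of no earlier lower bound for the factors in (1).

We determine when the term $\kappa^2$ is needed. For $\dim X=n$, $Y=R^m$ with the maximum norm and $\mathcal K=R^m_+$, the best replacement for $M$ is as follows, where $c>0$ is an absolute constant.

| | $m=1$ | $m=2$ | $m\ge3$ |
|---|---|---|---|
| $n=1$ | $1$ | $1$ | $1$ |
| $n=2$ | $1+2\kappa$ | $1+2\kappa$ | between $c\kappa^2$ and $M$ |
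| $n\ge3$ | $1+2\kappa$ | $M$ | $M$ |

Section 2 contains the extremal linear problems and some local estimates. Section 3 proves the improved upper bounds. Section 4 constructs the example with two variables and three criteria.

## 2. Uniformly weak sharp problems

DEFINITION 1 *For $\kappa\ge1$, let $C(n,m,\kappa)$ be the least $C$ such that $d_H(S(u),S(u'))\le CL_c\|u-u'\|$ whenever (H1)–(H3) hold with $L_f/\tau\le\kappa$, $X$ is any $n$-dimensional normed space, $Y=R^m$ has the maximum norm and $\mathcal K=R^m_+$.*

Adding a free variable or repeating a criterion shows that $C$ is nondecreasing in $n$ and $m$. All examples below use maximum norms.

PROPOSITION 1 *For every $\kappa\ge1$, both estimates in (1) are equalities for a linear problem with three variables, two criteria and right-hand side perturbations. Moreover, $C(2,1,\kappa)\ge1+2\kappa$.*

*Proof.* Let $f(x)=(x_1,x_2)$, and for $u\in R$ define $A(u)\subset R^3$ by
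$$x_1\ge u,\qquad x_2+\kappa x_1\ge-(1+\kappa)u,\qquad x_3+\kappa x_2\ge(1+\kappa)u .$$
Adding $|u-u'|(1,1,1)$ to a point of $A(u)$ gives a point of $A(u')$, so (H1) holds with $L_c=L_f=1$. Since $A(u)=A(0)+u(1,-1-2\kappa,M)$, it suffices to check (H2) and (H3) at $u=0$.

The efficient points are $\eta=(s,-\kappa s)$ with $s\ge0$, and $S_\eta(0)=\{(s,-\kappa s,w):w\ge\kappa^2s\}$. Taking $s=x_1$ gives (H2). For $x\in A(0)$ put
$$\varepsilon=d(f(x)-\eta,-R^2_+)=\max\{0,\ x_1-s,\ x_2+\kappa s\}.$$
The second constraint reads $\kappa(x_1-s)+(x_2+\kappa s)\ge0$, so $\|f(x)-\eta\|\le\kappa\varepsilon$. The third gives $x_3\ge\kappa^2s-\kappa\varepsilon$. Hence (H3) holds with $\tau=1/\kappa$.

The minimum of $x_3$ on $S(u)$ is $Mu$, and the maximum of $\eta_2$ on $E(u)$ is $-(1+2\kappa)u$. This forces equality in (1).

For the last assertion, delete $x_3$ and the third constraint, and take $f(x)=x_1$. Then $S(u)=\{u\}\times[-(1+2\kappa)u,\infty)$, and $d(x,S(0))\le\kappa x_1$ on $A(0)$. ∎

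In the statement of Theorem 2 of Bednarczuk (2007), the last term of the constant for $S$ is printed with $\tau$ in the denominator, while the proof yields $\tau^2$. Proposition 1 shows that the square is necessary.

From here to the end of Section 3, $X$ is finite-dimensional. By restricting to a segment and rescaling, we assume that $\Omega$ is a real interval and $L_c=L_f=1$. Put
$$\rho(x,y)=d(f(x)-f(y),-\mathcal K).$$
This function satisfies the triangle inequality, is at most $\|x-y\|$, and vanishes exactly when $f(x)\le f(y)$. By (H3),
$$\|f(x)-f(y)\|\le\kappa\rho(x,y)\qquad\text{for } x\in A(u),\ y\in S(u). \tag{2}$$

PROPOSITION 2 *The problems with feasible sets $\operatorname{cl}A(u)$ satisfy (H1)–(H3) with the same constants. Their solution sets are $\operatorname{cl}S(u)$, and their sets of efficient points are closed.*

*Proof.* We omit $u$. Let $x\in\operatorname{cl}A$ and $y\in\operatorname{cl}S$. By (H3) and compactness there is $y'\in\operatorname{cl}S$ with $f(y')=f(y)$ and $\|x-y'\|\le\kappa\rho(x,y)$. In particular, $f(x)\le f(y)$ implies $f(x)=f(y)$ and $x\in\operatorname{cl}S$.

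Take $x_j\in A$ tending to $x$, and $s_j\in S$ with $f(s_j)\le f(x_j)$. By (2), $\|f(s_j)-f(s_1)\|\le\kappa\rho(x_j,s_1)$, which is bounded. By (H3) the $s_j$ can therefore be chosen bounded. A cluster point $s\in\operatorname{cl}S$ satisfies $f(s)\le f(x)$.

These two facts identify the solution set and prove (H2) and (H3). Finally, by (H3) a convergent sequence of efficient points is the image of a bounded sequence of solutions, so its limit is efficient. ∎

We may thus assume that all the sets $A(u)$, $S(u)$ and $E(u)$ are closed. The next proposition records Bednarczuk's argument for (1), because we need its intermediate points.

PROPOSITION 3 *Let $x_0\in S(u)$, $\alpha=f(x_0)$ and $z\in A(u')$, with $|u-u'|\le\delta$ and $\|z-x_0\|\le\delta$. There are $\bar z\in S(u')$, $x\in A(u)$ and $x_1\in S_\alpha(u)$ such that*
$$f(\bar z)\le f(z),\qquad \|z-\bar z\|\le\kappa\rho(z,\bar z),\qquad\|\bar z-x\|\le\delta,\qquad\|x-x_1\|\le2\kappa\delta .$$
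*Consequently $\|f(\bar z)-\alpha\|\le(1+2\kappa)\delta$ and $\|\bar z-x_0\|\le M\delta$.*

*Proof.* Conditions (H2) and (H3) give $\bar z$, and (H1) gives $x$. Since
$$\rho(x,x_0)\le\rho(x,\bar z)+\rho(\bar z,z)+\rho(z,x_0)\le2\delta,$$
(H3) gives $x_1$. Then $\|\bar z-x_1\|\le(1+2\kappa)\delta$ and $\rho(z,\bar z)\le(2+2\kappa)\delta$, which yields the last two estimates. ∎

For $y\in X$ and $x_0\in S(u)$ put
$$\varphi_y(u)=d(y,S(u)),\qquad \sigma(u,x_0)=\liminf_{\delta\downarrow0}\frac{d(x_0,S(u+\delta))}{\delta}.$$
The function $\varphi_y$ is Lipschitz. Where it is differentiable, the triangle inequality gives
$$\varphi_y'(u)\le\sigma(u,x_0)\quad\text{if $x_0$ is a point of $S(u)$ nearest to } y. \tag{3}$$
We have $d_H(S(u),S(u'))=\sup_y|\varphi_y(u)-\varphi_y(u')|$, and our hypotheses are invariant under $u\mapsto-u$. Hence, to prove that $S$ is Lipschitz with constant $C$, it suffices to show that $\varphi_y'\le C$ almost everywhere for each $y$.

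PROPOSITION 4 *Let $x_0\in S(u)$ and $\alpha=f(x_0)$. If $\sigma(u,x_0)>1+2\kappa$, then $x_0$ is an accumulation point of $S_\alpha(u)$ and*
$$\liminf_{\delta\downarrow0}\frac{d(\alpha,E(u+\delta))}{\delta}>1. \tag{4}$$

*Proof.* Choose $z\in A(u+\delta)$ with $\|z-x_0\|\le\delta$ and apply Proposition 3. If $x_0$ is isolated in $S_\alpha(u)$, then $x_1=x_0$ for small $\delta$, so $\|\bar z-x_0\|\le(1+2\kappa)\delta$. This proves the first assertion. Applying (H3) to $z$ gives
$$d(x_0,S(u+\delta))\le\delta+\kappa\big(\delta+d(\alpha,E(u+\delta))\big),$$
which proves (4). ∎

For one criterion the optimal value is $1$-Lipschitz, so (4) cannot hold. This gives the familiar scalar estimate $C(n,1,\kappa)\le1+2\kappa$.

## 3. Estimates without the quadratic term

THEOREM 1 *Let $\dim X=1$, and let $Y$ and $\mathcal K$ be arbitrary. If (H1)–(H3) hold, then $d_H(S(u),S(u'))\le L_c\|u-u'\|$.*

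*Proof.* Let $X=R$. We first differentiate $\rho$, adapting the metric differentiation of Kirchheim (1994). The functions $g_q=\rho(\cdot,q)$, for rational $q$, are $1$-Lipschitz, and $\rho(s,t)=\sup_q(g_q(s)-g_q(t))$. There is a null set $N$ outside which every $g_q$ is differentiable and every point is a Lebesgue point of both $\sup_qg_q'$ and $\sup_q(-g_q')$.

Let $a$ and $b$ be the values of these two suprema at $x_0\notin N$. For $s,t=x_0+O(\delta)$ we have
$$\rho(s,t)=a(s-t)_++b(t-s)_++o(\delta). \tag{5}$$
The upper estimate follows by integrating the suprema between $s$ and $t$. The lower one follows by using a single $g_q$ whose derivative nearly attains the relevant supremum. Since $\rho\ge0$, we have $a,b\ge0$.

Let $x_0\in S(u)\setminus N$, and apply Proposition 3 with $u'=u+\delta$. If $a,b>0$, then $\rho(\bar z,z)=0$ and (5) give $|z-\bar z|=o(\delta)$. If $a=b=0$, then $|z-\bar z|\le\kappa\rho(z,\bar z)=o(\delta)$.

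By symmetry, the remaining case is $a>0=b$. By (5), $x_0$ is then isolated in $S_\alpha(u)$. Hence (H3) gives $|s-x_0|\le\kappa\rho(s,x_0)$ for $s\in A(u)$ near $x_0$, and since $b=0$ this forces $s\ge x_0$. Thus $\bar z\ge x-\delta\ge x_0-\delta$. On the other hand, $\rho(\bar z,z)=0$ and $a>0$ give $\bar z\le z+o(\delta)$.

In every case $\sigma(u,x_0)\le1$. By (3), $\varphi_y'(u)>1$ is possible only when $\varphi_y(u)$ belongs to the null set $\{|s-y|:s\in N\}$. The derivative of a Lipschitz function vanishes almost everywhere on the preimage of a null set. So $\varphi_y'\le1$ almost everywhere. ∎

Theorems 1 and 2 of Bednarczuk (2007) assume only that $A(\cdot)$ is Lipschitz at one parameter $u_0$. In that setting the full factor $M$ is needed already on the line.

EXAMPLE 1 Let $\kappa\ge2$. Define five-point sets $A,A'\subset R$ and a mapping $f$ by the table. Affine interpolation, with constant continuation at both ends, makes $f$ a $1$-Lipschitz mapping on $R$.

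| $x$ | $-2-2\kappa$ | $-1-2\kappa$ | $-1$ | $0$ | $2\kappa$ | $1+2\kappa$ | $1+4\kappa$ | $2+4\kappa$ | $M-1$ | $M$ |
|---|---|---|---|---|---|---|---|---|---|---|
| set | $A'$ | $A$ | $A$ | $A'$ | $A'$ | $A$ | $A$ | $A'$ | $A'$ | $A$ |
| $f_1$ | $1$ | $0$ | $2$ | $1$ | $3$ | $2$ | $0$ | $1$ | $1$ | $0$ |
| $f_2$ | $1$ | $0$ | $-2\kappa$ | $-1-2\kappa$ | $1-2\kappa$ | $-2\kappa$ | $0$ | $1$ | $1$ | $0$ |

The solution sets over $A$ and $A'$ are $A$ and $\{0\}$. By inspection, both problems satisfy (H2) and (H3) with $\tau=1/\kappa$. We have $d_H(A,A')=1$ and $d_H(A,\{0\})=M$. To obtain a family that is Lipschitz at $u_0=0$, use one set for $|u|<1$ and the other for $|u|\ge1$.

The next proof depends on the topology of the plane. Its last step is in the spirit of the triod theorem of Moore (1928).

THEOREM 2 *Let $\dim X=2$, $Y=R^2$ with the maximum norm, and $\mathcal K=R^2_+$. If (H1)–(H3) hold, then $d_H(S(u),S(u'))\le(1+2\kappa)L_c\|u-u'\|$.*

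*Proof.* By (3) and Proposition 4, it suffices to show that, for almost every $u$, the set $S_\alpha(u)$ has no accumulation point whenever $\alpha\in E(u)$ satisfies (4).

*Step 1: edge curves.* Put $\pi(\eta)=\eta_1-\eta_2$ and $\Lambda(u)=\pi(E(u))$. Let $\eta\in E(u)$ and $\zeta\in E(u')$. By (H1) and efficiency,
$$\max_i(\zeta_i-\eta_i)\ge-|u-u'|,\qquad \min_i(\zeta_i-\eta_i)\le|u-u'|.$$
This maximum and minimum differ by $|\pi(\eta)-\pi(\zeta)|$, so
$$\|\eta-\zeta\|\le|\pi(\eta)-\pi(\zeta)|+|u-u'|. \tag{6}$$
Thus $\pi$ is injective on $E(u)$ and $\Lambda(u)$ is closed. By (1), the mapping $\Lambda$ is Lipschitz.

Fix a rational $q$. On the open set $\{t:q\notin\Lambda(t)\}$, the first point of $\Lambda(t)$ to the right of $q$ is a locally Lipschitz function of $t$ wherever it exists. The same holds to the left. By (6), the corresponding efficient point $\eta(t)$ is also locally Lipschitz. We call these countably many functions *edge curves*. For almost every $u$, all edge curves defined at $u$ are differentiable there.

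*Step 2: for all but countably many $u$, every $\alpha\in E(u)$ satisfying (4) is the value at $u$ of an edge curve.* By (4) and (6), there is a rational $u_1>u$ such that $\pi(\alpha)\notin\Lambda(t)$ for $t\in(u,u_1]$. Label the pair $(u,\alpha)$ by $u_1$ and by the component of $R\setminus\Lambda(u_1)$ containing $\pi(\alpha)$. There are countably many labels. For each label, discard the smallest $u$ carrying it, if there is one.

If $u$ is not discarded, some pair $(\tilde u,\tilde\alpha)$ with $\tilde u<u$ has the same label as $(u,\alpha)$. Let $I$ be the closed interval with ends $\pi(\alpha)$ and $\pi(\tilde\alpha)$. It is nondegenerate, because $\pi(\tilde\alpha)\notin\Lambda(u)$.

The ends of $I$ avoid $\Lambda(t)$ for $t\in(u,u_1]$. Hence the set of these $t$ for which $I\cap\Lambda(t)=\emptyset$ is both open and closed in $(u,u_1]$. It contains $u_1$, so it is the whole interval. Letting $t\downarrow u$ shows that the interior of $I$ misses $\Lambda(u)$. This proves the claim.

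*Step 3: three directions in the image.* By (4), it remains to consider $\alpha=\eta(u)$ for an edge curve with $\|\eta'(u)\|>1$. Assume $u=0$ and $\alpha=0$, and put $F=S_\alpha(0)$. After exchanging the criteria if necessary, $\pi(\eta(t))$ is the first point of $\Lambda(t)$ to the right of some $q<0$. Write $\eta'(0)=(a,-b)$.

Let $y\in F$ and $z\in A(t)$ with $\|z-y\|\le|t|$. All estimates in this step are uniform in $y$ and $z$. Proposition 3 gives $\zeta\in E(t)$ with $\zeta\le f(z)$ and $\|\zeta\|\le(1+2\kappa)|t|$. For small $|t|$ we have $\pi(\zeta)>q$, hence $\pi(\zeta)\ge\pi(\eta(t))$. Distinct efficient points are incomparable, so
$$f_1(z)\ge\zeta_1\ge\eta_1(t). \tag{7}$$
Since $\|f(z)\|\le|t|$, this gives $|a|\le1$. Therefore $|b|>1$, and by reversing $t$ we may assume $b>1$.

Put $G=bf_1+af_2$. If $a\ne0$ and $t$ has the sign of $a$, then (7) gives
$$G(z)\ge(b-1)|a||t|+o(t).$$
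If $a=0$ and $t<0$, then $f_2(z)-\eta_2(t)\le-(b-1)|t|+o(t)$, and (2) gives
$$G(z)=bf_1(z)\ge b(b-1)|t|/\kappa+o(t).$$
In either case there is $\varepsilon>0$ such that $G(z)\ge2\varepsilon|t|$ for all small $t$ of one fixed sign.

The open subsets of $X$
$$O_1=\{G>\varepsilon|f_2|\},\qquad O_2=\{|G|<-\varepsilon f_2\},\qquad O_3=\{|G|<\varepsilon f_2\}$$
are pairwise disjoint and miss $F$. For small $t\ne0$ of the chosen sign, the points $z$ above lie in $O_1$. On $S_{\eta(t)}(t)$ we have $G=o(t)$ and $f_2=-bt+o(t)$. So this set lies in $O_2$ for small $t>0$ and in $O_3$ for small $t<0$.

*Step 4: planarity.* By (H1) and (H3), the mapping $t\mapsto S_{\eta(t)}(t)$ is Lipschitz near $0$. A Lipschitz mapping from an interval to the nonempty closed subsets of $X$ has a selection, with the same constant, through each point of its graph. To see this, take successive nearest points along finer and finer partitions and apply the Arzelà–Ascoli theorem.

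Use selections of $A(t)$ and $S_{\eta(t)}(t)$ for $|t|\le t_0$, where $t_0$ is small and fixed. From each $y\in F$ we obtain three paths, the $i$-th of which lies in $O_i$ except for its initial point. Their lengths are bounded independently of $y$. At the other end of the $i$-th path, the inequality defining $O_i$ holds with a margin independent of $y$. Hence that end is the centre of a ball of fixed radius contained in $O_i$.

As $y$ ranges over a bounded part of $F$, the paths therefore enter only finitely many components of each $O_i$. If that part were infinite, three distinct points $y_1,y_2,y_3$ would use the same three components.

Join the three paths inside each of these components. The resulting set contains a triod with ends $y_1,y_2,y_3$ whose other points lie in the component. The three triods form a copy of the graph $K_{3,3}$ in the plane $X$, which is impossible. Thus $F$ has no accumulation point. ∎

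For differentiable $f$, the restriction to two criteria can be removed.

PROPOSITION 5 *The estimate of Theorem 2 holds for arbitrary $Y$ and $\mathcal K$ if $\dim X=2$, (H1)–(H3) hold and $f$ is Fréchet differentiable.*

*Proof.* If $f'(x_0)$ is injective, then $x_0$ is isolated in $S_\alpha(u)$. Otherwise the range of $f'(x_0)$ lies in a line spanned by a unit vector $e$. Apply Proposition 3 with $u'=u+\delta$. Along some sequence $\delta\downarrow0$, the values of $(f-\alpha)/\delta$ at $z,\bar z,x$ tend to $a_1e,a_2e,a_3e$, where $|a_1|\le1$, $|a_2-a_3|\le1$ and $(a_1-a_2)e\in\mathcal K$.

If $a_1\ne a_2$, choose the sign of $e$ so that $a_1>a_2$. Then $e\in\mathcal K$, so (2) gives $a_3\ge0$, and $-1\le a_2<1$. In all cases $|a_2|\le1$, so (4) fails. Proposition 4 and (3) complete the proof. ∎

## 4. Two variables and three criteria

In the example below, the solutions are the feasible points to the right of a moving vertical line. The feasible points to its left are dominated by the tips of short segments, which grow and retract on its right at every scale.

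THEOREM 3 *For every even integer $\lambda\ge2$ there are $f:R^2\to R^3$ and sets $A(u)\subset R^2$, $u>0$, satisfying (H1)–(H3) for the maximum norms and $\mathcal K=R^3_+$, with*
$$L_f=6401,\qquad L_c=12,\qquad\tau=\frac1{11\lambda},$$
*such that $d_H(S(u),S(u'))\ge\lambda^2|u-u'|$ for all $u,u'>0$.*

*Proof.* Points of $R^2$ are written $(p,w)$.

*Step 1: a tree.* For $R\in2^{\mathbb Z}$ put $[s]_R=R\lfloor s/R\rfloor$. For $\omega\ge0$, let $\gamma_\omega$ be the continuous function on $(-\infty,\omega/\lambda]$ that interpolates affinely between the nodes
$$(p_R,w_R)=\big([\omega/\lambda]_R-R,\ [\omega]_R\big),\qquad R\in2^{\mathbb Z}.$$
Then $\gamma_\omega(\omega/\lambda)=\omega$. Since $p_R-p_{2R}\in\{R,2R\}$ and $w_R-w_{2R}\in\{0,R\}$, all slopes belong to $\{0,\frac12,1\}$. Let $T$ be the union of the graphs of these functions.

If $\omega<\omega'$, then $\gamma_\omega\le\gamma_{\omega'}$ on the domain of $\gamma_\omega$. Indeed, take the largest $R$ with $[\omega]_R<[\omega']_R$. The nodes agree at all larger scales, and the two values of $p_R$ agree because $\lambda$ is even. This proves the inequality for $p\le p_R$. For $p\ge p_R$ we have $\gamma_\omega(p)\le\omega<[\omega']_R\le\gamma_{\omega'}(p)$.

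For $r\in8^{\mathbb Z}$, call $p>0$ *special of scale $r$* if $p/\lambda\in r(\mathbb Z+\frac12)$. The scale is unique, and $p\in r\mathbb Z$. For such $p$ put
$$W_p=\{w\ge\lambda(p+r):(p,w)\in T\}.$$
This set contains $\lambda(p+r)$, as the node with $\omega=\lambda(p+r)$ and $R=r$ shows. Moreover,
$$W_p\subset\tfrac r2\mathbb Z. \tag{8}$$
To see this, let $\gamma_\omega(p)\in W_p$ and $p_{2R}\le p\le p_R$. Then $r\le\omega/\lambda-p_{2R}<4R$, so $2R\in r\mathbb Z$. Hence $p,p_{2R},w_{2R}\in r\mathbb Z$, and (8) follows from the list of slopes.

Call $\{(p,w+\xi):0\le\xi\le r/4\}$, for $w\in W_p$, a *spike*, and call $\xi$ the *height* of its point. We have
$$d\big((p,w+\xi),T\big)\ge\xi/2. \tag{9}$$
Otherwise some graph passes closer than $\xi/2$. Its index satisfies $\omega>w$, so $\gamma_\omega(p)$ is defined. Since $\gamma_\omega$ is $1$-Lipschitz, $w<\gamma_\omega(p)<w+2\xi$, contrary to (8).

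*Step 2: the criteria.* Put $g_1=g_2=0$ on $T$. On a spike of scale $r$, let $(g_1,g_2)$ be the piecewise affine function of $\xi$ with values
$$(0,0),\quad(r/2,\,3r),\quad(200r,\,4r)\qquad\text{at}\qquad\xi=0,\quad r/8,\quad r/4 .$$
The slopes lie between $4$ and $1600$. By (9), the difference quotients between a spike and $T$ are at most $3200$.

Let $x,x'$ lie on different spikes, of scales $r,r'$, at heights $\xi\ge\xi'$. By (8) and the spacing of the special numbers, $\|x-x'\|\ge\min\{r,r'\}/4\ge\xi'$. By (9), $\xi\le2(\|x-x'\|+\xi')\le4\|x-x'\|$.

Hence $g_1$ and $g_2$ are $6400$-Lipschitz where defined. Extend them to $R^2$ with the same constant (McShane, 1934), and put
$$f(p,w)=\big(p/\lambda-g_1(p,w),\ \ -p/\lambda+g_2(p,w),\ \ -p\big).$$

*Step 3: the feasible sets.* Let $\Psi=0$ on $(-\infty,0]$. For $r\in8^{\mathbb Z}$ let $\Psi=r$ on $[r,2r]$, and interpolate affinely on $[2r,8r]$. Put
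$$H_u(p)=\lambda p+\lambda\Psi(p/\lambda-u).$$
Its slopes in $p$ lie in $[\lambda,2\lambda]$, and it is $2\lambda$-Lipschitz in $u$. The difference $H_u-\gamma_\omega$ increases with slope at least $\lambda/2$ and is nonnegative at $\omega/\lambda$. It therefore has a unique zero $P(\omega,u)$, which is nondecreasing in $\omega$ and $4$-Lipschitz in $u$.

For $p=P(\omega,u)$ define
$$Q_p(u)=\{w\ge H_u(p):(p,w)\in T\}=\{\gamma_\nu(p):\nu\ge\omega\}.$$
Let $\chi(s)=\big(\min\{\frac14,\ 8(s-1),\ 8(2-s)\}\big)_+$. Put $h_p(u)=r\chi((p/\lambda-u)/r)$ if $p$ is special of scale $r$, and $h_p(u)=0$ otherwise. The feasible set is
$$A(u)=\{(p,w+\xi):\ p=P(\omega,u)\text{ for some }\omega\ge0,\ \ w\in Q_p(u),\ \ 0\le\xi\le h_p(u)\}.$$

If $h_p(u)>0$, then
$$r<p/\lambda-u<2r, \tag{10}$$
so $H_u(p)=\lambda(p+r)\in W_p$. Hence $p$ is of the form $P(\omega,u)$, and $Q_p(u)=W_p$. In particular, all feasible points lie on $T$ or on spikes, and their values depend only on $p$ and $\xi$.

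The feasible points of height $0$ move along the $4$-Lipschitz curves $u\mapsto\big(P(\omega,u),\gamma_\nu(P(\omega,u))\big)$, $\nu\ge\omega$. Consider a point of $A(u)$ of height $\xi>0$. If $h_p(u')>0$, it is within $8|u-u'|$ of a point of $A(u')$ on the same spike. Otherwise $\xi\le8|u-u'|$, and we first move to the foot of the spike. Thus (H1) holds with $L_c=12$.

*Step 4: the points with $p<\lambda u$ are dominated.* Fix $u$, and call a scale $r$ *ready* if $h_{p_0}(u)=r/4$ for some special $p_0$ of that scale. This happens exactly when $d(u/r,\mathbb Z+\frac12)\ge\frac1{32}$. If $r$ is not ready, then $8u/r$ is within $\frac14$ of an integer, so $r/8$ is ready.

A feasible point with $p<\lambda u$ has height $0$. By the preceding observation, there is a ready scale $r$ with $3r\le u-p/\lambda\le192r$. By (10), $4r\le(p_0-p)/\lambda\le194r$. The tips of the spikes at $p_0$ are feasible, and their value satisfies
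$$(p_0/\lambda-200r,\ -p_0/\lambda+4r,\ -p_0)\ \le\ (p/\lambda,\ -p/\lambda,\ -p),$$
with strict inequality in the last coordinate.

*Step 5: the other feasible points are solutions.* Let $x=(p,w+\xi)$ and $y=(p',w'+\xi')$ belong to $A(u)$, with $p'\ge\lambda u$. Put $\Delta=(p-p')/\lambda$ and $D_i=f_i(x)-f_i(y)$, so that
$$D_1=\Delta-g_1(x)+g_1(y),\qquad D_2=-\Delta+g_2(x)-g_2(y),\qquad D_3=-\lambda\Delta .$$
With $\rho=\max\{0,D_1,D_2,D_3\}$, we claim that
$$|\Delta|+|\xi-\xi'|\le9\rho. \tag{11}$$
When a height is positive, denote the corresponding scale by $r$ or $r'$. If $\xi>0$, then $\Delta<2r$ by (10). There are five cases.

(a) *$\xi=0$.* Here $D_1\ge\Delta+4\xi'$, which suffices if $\Delta\ge0$. If $\Delta<0$, then $D_1+D_3\ge|\Delta|+4\xi'$.

(b) *$\xi>0=\xi'$.* If $\Delta<0$, then $D_2\ge|\Delta|+4\xi$. If $\Delta\ge0$ and $\xi\le r/8$, then $2D_1+D_2=\Delta+16\xi$. If $\Delta\ge0$ and $\xi\ge r/8$, then $D_2\ge r$, while $\Delta+\xi\le9r/4$.

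(c) *$\xi,\xi'>0$ and $r=r'$.* By (10), $p=p'$. Hence $\max\{D_1,D_2\}\ge4|\xi-\xi'|$.

(d) *$\xi,\xi'>0$ and $r'\ge8r$.* By (10), $-\Delta\ge3r'/4\ge|\xi-\xi'|$. Also $D_3\ge2|\Delta|$.

(e) *$\xi,\xi'>0$ and $r'\le r/8$.* By (10), $\Delta\ge3r/4$. If $\xi\le r/8$, then $D_1\ge r/4$. Otherwise $D_2\ge-2r+3r-4r'\ge r/2$. The left side of (11) is at most $9r/4$.

This proves (11). In particular, $f(x)\le f(y)$ implies $p=p'$ and $\xi=\xi'$, hence $f(x)=f(y)$. Together with Step 4, this gives (H2) and
$$S(u)=A(u)\cap\{p\ge\lambda u\}.$$

*Step 6: weak sharpness.* Keep $x,y$ as in Step 5, and put $\eta=f(y)$. The set $S_\eta(u)$ contains $\{p'\}\times(Q_{p'}(u)+\xi')$. Write $p=P(\omega,u)$, $p'=P(\omega',u)$ and $w=\gamma_\nu(p)$ with $\nu\ge\omega$.

If $\nu\ge\omega'$, then $\gamma_\nu(p')$ belongs to $Q_{p'}(u)$ and is within $|p-p'|=\lambda|\Delta|$ of $w$. If $\nu<\omega'$, then $p\le p'$ and
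$$H_u(p)\le w\le\gamma_{\omega'}(p)\le\gamma_{\omega'}(p')=H_u(p').$$
In this case $H_u(p')\in Q_{p'}(u)$ is within $2\lambda(p'-p)=2\lambda D_3$ of $w$. In both cases (11) gives
$$d(x,S_\eta(u))\le\lambda|\Delta|+|\xi-\xi'|+2\lambda\rho\le11\lambda\rho,$$
which is (H3).

Finally, $S(u)$ lies in $\{w\ge\lambda^2u\}$, because $H_u(p)\ge\lambda p$. It contains $(\lambda u,\lambda^2u)$, which corresponds to $\omega=\nu=\lambda^2u$. So the minimum of $w$ on $S(u)$ is $\lambda^2u$, and the asserted lower bound follows. ∎

We can now collect the upper and lower bounds.

THEOREM 4 *There is an absolute constant $c>0$ such that, for every $\kappa\ge1$:*

(i) *$C(1,m,\kappa)=1$ for all $m$;*

(ii) *$C(n,m,\kappa)=1+2\kappa$ if $n\ge2$ and $m=1$, or if $n=m=2$;*

(iii) *$c\kappa^2\le C(2,m,\kappa)\le1+2\kappa+2\kappa^2$ if $m\ge3$;*

(iv) *$C(n,m,\kappa)=1+2\kappa+2\kappa^2$ if $n\ge3$ and $m\ge2$.*

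*Proof.* The upper bounds are (1), the scalar estimate following Proposition 4, and Theorems 1 and 2. The lower bound in (i) is given by $A(u)=\{u\}$. Those in (ii) and (iv) follow from Proposition 1 and monotonicity in $n$ and $m$.

For (iii), apply Theorem 3 with the largest even $\lambda\ge2$ such that $11\cdot6401\,\lambda\le\kappa$. This gives $C(2,m,\kappa)\ge\lambda^2/12$. For the bounded range of $\kappa$ in which no such $\lambda$ exists, use $C\ge1$. ∎

In case (iii) we have determined only the order of growth, and the exact value remains open. Replacing the norm of $R^m$ changes $L_f/\tau$ by a bounded factor, so the orders $1$, $\kappa$ and $\kappa^2$ hold for any fixed norm on the criteria.
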